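# The Exact Rate at Which a Distortion-free Watermark Leaks Its Permutation

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse transform sampling watermark hides a permutation of the vocabulary and emits the token at a secret quantile of the next-token distribution. Reynolds et al. showed that merge sort steals the permutation when this quantile is fixed, and suggested key rotation and added randomness as defenses. We determine how many queries such defenses buy. Suppose the quantiles are drawn in independent sessions from an arbitrary joint law, whose Kullback–Leibler divergence from uniform is $D>0$. Then ordering a fraction $\rho<1$ of a vocabulary of $N$ tokens takes $(\rho/D+o(1))N\ln N$ sessions. Below this threshold, every attack fails with high probability. Above it, a polynomial-time attack succeeds, even when each quantile on its own is exactly uniform. Unless the provider and the detector share fresh key material, $D$ is also the most evidence per session that a detector can obtain.

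## 1 Introduction

A watermark lets the provider of a large language model (LLM) recognize its own output. The inverse transform sampling (ITS) watermark of Kuditipudi et al. [1] arranges the vocabulary in a secret order. It then emits the token at which the cumulative probability crosses a secret threshold. For a uniformly random threshold, this token is an exact sample from the model.

Reynolds et al. [2] found that the sampler can be turned into a comparator. A prompt that offers two equally likely tokens reveals their relative order, so merge sort recovers the permutation, up to reversal, in $O(N\log N)$ queries. Their attack needs the same threshold to be used in every query. They leave open whether rotating the key or randomizing generation would protect it.

Such defenses can disable that comparator completely. For example, if each threshold is uniformly distributed, every individual answer is a fair coin. This does not show that the permutation is safe, because the thresholds may be dependent and the attacker may ask other questions. We therefore ask: *for a given way of randomizing the thresholds, at what rate does the permutation leak?*

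The answer is the divergence $D$ between the joint law of the thresholds and the law of independent uniforms. A short argument shows that no attacker learns faster. The main work is to attain this rate. The attacker never sees a threshold, and can interpret an answer only through the order that it is trying to learn.

**Overview of Paper.** Our attack repeatedly asks the model to pick from a short random sublist of a group of tokens. It then splits the group according to which tokens were picked. Groups that have already been sorted reveal past thresholds, and these help to interpret the answers for other groups. Our contributions are as follows.

- We prove a sharp threshold for recovering the permutation, for every law of the thresholds and at every growing resolution (Theorem 4.2). The optimal attack uses lists of constant length and is not told the law (Theorem 4.3).
- We show that the best detection rate exceeds the leakage rate by exactly the information that the thresholds carry about fresh shared keys (Proposition 5.1).
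- For the undefended scheme, we show that exact recovery takes $(1+o(1))N$ queries, a logarithmic factor fewer than merge sort (Proposition 4.1).

## 2 Related Work

**LLM Watermark.** Kirchenbauer et al. [3] watermark text by perturbing logits, while Kuditipudi et al. [1] control the sampler's random numbers. Christ et al. [4] obtain cryptographic undetectability with a different construction. He et al. [5] study the limits of detection given shared randomness.

**LLM Watermark Stealing.** Practical attacks estimate token statistics [6], distill the watermarked model [7], or exploit a public detector [8]. Liu and Sakzad [9] count the responses needed to attack a watermark based on a pseudorandom code. Our starting point is [2], from which we take the selection function, the query model and the reversal symmetry. Measuring security by the information leaked about a key is due to Shannon [10], and was brought to media watermarking by Cayre et al. [11]. Our lower bound follows that tradition.

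**Noisy Sorting.** Feige et al. [12] sort with $O(N\log N)$ noisy comparisons. Wang et al. [13] asked for the optimal constant, and Gu and Xu [14] determined it for binary comparisons. Johnson and Mészáros [15] sort using queries that return a fixed order statistic of a set.

The closest model is that of Kleinberg et al. [16], whose queries return an independent random order statistic. They obtain $O(N\log N)$ queries under a nondegeneracy assumption. These works do not give the optimal constant for quantile queries or treat dependent thresholds.

We borrow the use of extreme elements as anchors from [16], and the outer layer of random pivots from [14]. Our splitting step is related to posterior matching in feedback communication [17, 18]. Our handling of dependence resembles successive decoding for multiple-access channels.

## 3 Preliminary

Let $\mathcal V$ be a vocabulary of $N$ tokens, and write $[n]=\{1,\dots,n\}$. *With high probability* means with probability tending to one as $N\to\infty$.

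### 3.1 Watermark Generation and Interaction Protocol

Let $\pi:[N]\to\mathcal V$ be the secret permutation. Given a distribution $p$ on $\mathcal V$ and a threshold $\zeta\in(0,1]$, the selection function is
$$S(p,\zeta,\pi)=\pi(i),\qquad i=\min\Big\{i':\sum_{j\le i'}p(\pi(j))\ge\zeta\Big\}.$$
As in [2], one permutation is used throughout. A *defense* is a probability law $G$ on $(0,1]^r$. The interaction consists of *sessions*, each with two steps.

1. **Threshold Sampling.** The provider privately draws $(\zeta_1,\dots,\zeta_r)\sim G$, independently of $\pi$ and of the past.
2. **Token Generation.** For $t=1,\dots,r$, the attacker supplies a distribution $p_t$ and receives $S(p_t,\zeta_t,\pi)$.

A session can represent one response, or all uses of one short-lived key. Any long-term key sequence $\xi$ is treated as part of $G$, so the setting of [2] is a point mass. We keep $r$ and $G$ fixed as $N$ grows. With $U$ the uniform law on $(0,1]^r$, define
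$$D=\mathrm{KL}(G\,\|\,U)\in[0,\infty].$$
If $D=0$, the answers are independent of $\pi$.

### 3.2 Watermark Detection

The provider may share a fresh key $\kappa$ with the detector in each session and draw the thresholds from a law $G_\kappa$. In that case $G=\mathbb E\,G_\kappa$. Consider an ideal detector that knows $\pi$, $\kappa$, $G_\kappa$ and the model. Its *evidence* per session is the expected log-likelihood ratio of watermarked against unwatermarked output, under the watermarked law.

### 3.3 Attacker Model

**Attacker's Objective.** The experiments in [2] suggest that part of the permutation is enough for spoofing, so we allow both partial and coarse recovery. Let $K=K(N)\le N$ tend to infinity. A *$K$-ranking* is an ordered partition of $\mathcal V$ into parts of size at most $N/K$. For $K=N$, it is a permutation.

The ranking is *correct on* $F\subseteq\mathcal V$ if, for one of the two orientations of $\pi$, any two tokens of $F$ in different parts are ordered as their parts are. Its *accuracy* is the largest value of $|F|/N$ over such sets.

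**Attacker's Capabilities.** For our lower bounds, the attacker knows $G$, has unlimited computation, and chooses each $p_t$ adaptively. Our main attack needs less. Each of its queries asks for a uniformly random entry of a list of $k$ tokens, with repetitions allowed and $k$ independent of $N$. The interface `QueryLLM` of [2] is the case $k=2$. The attacker has no access to a detector.

## 4 Methodology: Stealing the Permutation at the Optimal Rate

**Threat Models.** We consider three settings of increasing generality: a fixed threshold, independent random thresholds, and thresholds that are dependent within a session.

### 4.1 Fixed threshold

Without a defense, queries of large support make comparisons unnecessary.

**Proposition 4.1.** *Let $r=1$ and let $G$ be the point mass at an unknown irrational $\xi\in(0,1)$. Then $N-1+\lceil2\log_2N\rceil$ queries determine $\pi$ up to reversal. Any attack that does so with probability at least $1/2$, for uniformly random $\pi$, needs $N-O(N/\ln N)$ queries.*

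*Proof.* Our queries have rational probabilities, so $(\xi,\pi)$ and $(1-\xi,\mathrm{reverse}(\pi))$ give identical answers. We may therefore fix two tokens $a,b$ and assume that $a$ precedes $b$.

The query $p(a)=x$, $p(b)=1-x$ returns $a$ exactly when $\xi<x$. There are fewer than $N^2$ fractions in $(0,1)$ with denominator at most $N$. Binary search among them determines $\lceil n\xi\rceil$ for all $n\le N$.

Now put $A_N=\mathcal V$. For $n=N,\dots,2$, query the uniform distribution on $A_n$ and delete the answer to obtain $A_{n-1}$. The deleted token has the known rank $\lceil n\xi\rceil$ in $A_n$. Reinserting the tokens in reverse order gives $\pi$.

Conversely, fix the attacker's coins. Then $Q$ queries lead to at most $N^Q$ outputs, each correct for two permutations. Hence $2N^Q/N!\ge1/2$, which gives the lower bound. ∎

For $N=128{,}256$, this attack makes $128{,}289$ queries. Exact sorting by comparisons needs about two million.

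### 4.2 Independent random thresholds

Fix $k\ge2$. To *poll* a set $A$, draw $k$ tokens from it uniformly with replacement and query their empirical distribution.

The following variables describe the answers. Let $u_t$ be the $\lceil k\zeta_t\rceil$-th smallest of $k$ fresh uniform variables on $(0,1]$. A poll of $A$ at position $t$ returns the token of rank $\lceil u_t|A|\rceil$ in $A$ (Lemma B.1). Put $J_t=\lceil ku_t\rceil$, let $\mu$ be the law of $J=(J_1,\dots,J_r)$, and define
$$D_k=\sum_{j\in[k]^r}\mu(j)\ln\big(k^r\mu(j)\big).$$

For $r=1$, the attack polls a group until a small fraction of its tokens have been returned. It then separates these tokens from the rest and continues in each part.

The reason this is efficient is that ranks within a group are uniformly distributed, however the group was formed. A returned token has a nonuniform rank. Every poll therefore yields about $D_k$ nats, and regrouping prevents the yield from declining.

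### 4.3 Dependent thresholds

For $r>1$, each $u_t$ may be uniform on its own. The answer at position $t$ must then be interpreted using $J_1,\dots,J_{t-1}$, which are hidden. Measuring them with extra comparisons in every session would lose a constant factor.

Instead, each position works on its own batch of tokens, and later positions have much larger batches. Position $t$ postpones splitting until the earlier positions have finished their current batches. By then, the ranks of their past answers are approximately known at no further cost. The chain rule shows that the rates of the positions add up to $D_k$.

The formal results follow. Their proofs are in Appendices A–D.

**Theorem 4.2.** *Fix $G$ with $D>0$, a fraction $\rho\in(0,1)$ and a constant $c>0$. Let $K\le N$ tend to infinity, and interpret $\rho/\infty$ as $0$.*

*(a) If $c<\rho/D$ and $\pi$ is uniformly random, then any attack using at most $cN\ln K$ sessions outputs a $K$-ranking of accuracy at least $\rho$ with probability $o(1)$.*

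*(b) If $c>\rho/D$, there is a polynomial-time attack using at most $cN\ln K$ sessions that, for every $\pi$, outputs a $K$-ranking of accuracy at least $\rho$ with high probability.*

**Theorem 4.3.** *For each $k\ge2$ there is a polynomial-time attack, given only $k,r,K$ and $\mathcal V$, that queries lists of length $k$ and has the following property. For every $G$ with $D_k\ge1/k$ and every $\pi$, with high probability it uses at most*
$$(1+o(1))\,\frac{N\ln K}{D_k}$$
*sessions and outputs a $K$-ranking of accuracy $1-o(1)$. Moreover, for every $G$, we have $D_k\to D$ as $k\to\infty$.*

## 5 Evaluation of Defenses

Theorem 4.2 reduces the evaluation of a defense to computing $D$. We apply it to three questions. Below, $0<\eta\le1/2$, the variables $V_t$ are independent and uniform on $[0,1]$, and addition is modulo one.

**(Q1) How much does randomized generation help?** Let $\zeta_t=\xi_t+\eta V_t$ for a long-term key $\xi$. Each session is still distortion-free when $\xi$ is uniformly random. For any given $\xi$ we have $D=r\ln(1/\eta)$, so recovery takes
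$$(\rho+o(1))\,\frac{N\ln K}{\ln(1/\eta)}\quad\text{generated tokens.}$$

An attack that makes $Q$ two-token queries has at most $2^Q$ outputs for fixed coins. By Lemma A.1, it needs $Q\ge(\rho-o(1))N\log_2K$. Polling thus improves on every such attack by a factor of at least $\log_2(1/\eta)-o(1)$.

The random shift of [1], applied to a key of fixed length, gives a finitely supported $G$. Then $D=\infty$, and $cN\ln K$ sessions suffice for every $c>0$.

**(Q2) How much does key rotation add?** Suppose a fresh uniform key $\kappa$ is discarded after $r\ge2$ uses, with $\zeta_t=\kappa+\eta V_t$. Every individual threshold is now exactly uniform.

Let $R=\max_tV_t-\min_tV_t$. The keys compatible with $\zeta$ form an arc of length $\eta(1-R)$, so the density of $G$ at $\zeta$ is $\eta^{1-r}(1-R)$. Since $1-R\sim\mathrm{Beta}(2,r-1)$,
$$D=(r-1)\ln\frac1\eta-\sum_{i=2}^r\frac1i.$$
Even a key that is used only twice, with noise both times, leaks the permutation at the positive rate $\ln(1/\eta)-1/2$ per session.

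**(Q3) Can a defense slow the attacker more than the detector?** The following identity gives the exact gap between the two rates.

**Proposition 5.1.** *Let $\bar D=\mathbb E\,\mathrm{KL}(G_\kappa\|U)$. The detector's evidence per session is at most $\bar D$ for every model. It tends to $\bar D$ as $N\to\infty$ when all next-token distributions are uniform. Moreover,*
$$\bar D=D+I(\kappa;\zeta).$$

*Proof.* Watermarked and unwatermarked outputs are the images of $G_\kappa$ and $U$ under the same map. Data processing gives the upper bound.

For uniform next-token distributions, the output is equivalent to $(\lceil N\zeta_t\rceil)_{t\le r}$. Given $\kappa$, the evidence is the divergence from $U$ of the histogram of $G_\kappa$ with mesh $1/N$. These histograms converge weakly to $G_\kappa$. Lower semicontinuity of divergence and Fatou's lemma give the limit.

For the identity, apply the chain rule to $\mathrm{KL}(P_{\kappa,\zeta}\|P_\kappa\otimes U)$ in both orders. ∎

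Without fresh keys, the best detection rate therefore equals the leakage rate. With a discrete fresh key of entropy $H<\bar D$, any fraction $\rho<1$ of the permutation can still be ordered within $(\rho/(\bar D-H)+o(1))N\ln N$ sessions.

## 6 Conclusion and Future Work

Any departure of the ITS thresholds from independent uniforms can be converted into knowledge of the permutation, with no loss at first order. Within our model, only fresh shared key material separates the rate of detection from the rate of theft.

The results have several limits. They assume exact control of the next-token distribution, and we report no experiments. The error terms in Theorem 4.3 decay slowly, so we do not claim its constant at current vocabulary sizes. The lower bound concerns recovery of the permutation and does not exclude spoofing by editing genuine text.

Open questions include (i) the constant for recovering every token under a general defense, where verification may add a term as in [14], (ii) the rate when the attacker can only observe natural text, and (iii) thresholds that depend on the preceding tokens.

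## Appendix A: The Lower Bound

**Lemma A.1.** *For uniformly random $\pi$, any fixed $K$-ranking has accuracy at least $\rho$ with probability at most $\exp(-(\rho-o(1))N\ln K)$, uniformly over rankings.*

*Proof.* Put $n=\lceil\rho N\rceil$. Fix a set $F$ of size $n$ and an orientation. If $F$ meets the parts in $f_1,f_2,\dots$ tokens, the ranking is correct on $F$ in that orientation with probability
$$\frac{\prod_if_i!}{n!}\le\frac{(N/K)^n}{(n/e)^n}\le\Big(\frac e{\rho K}\Big)^n.$$
There are at most $2^{N+1}$ choices of set and orientation, and $K\to\infty$. ∎

*Proof of Theorem 4.2(a).* Here $D<\infty$. Put $Q=\lfloor cN\ln K\rfloor$ and choose $\varepsilon>0$ with $c(D+\varepsilon)<\rho$. Let $P$ be the joint law of $\pi$, the attacker's coins, and $Q$ threshold vectors drawn from $G$. Define $P_0$ in the same way, with $U$ in place of $G$. Let $\mathcal E$ be the event of success.

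Under $P_0$, each answer has exactly the queried distribution, given $\pi$ and the past. The output is therefore independent of $\pi$, and Lemma A.1 bounds $P_0(\mathcal E)$.

Under $P$, the variable $\Lambda=\ln(dP/dP_0)$ is a sum of $Q$ independent, identically distributed, integrable terms of mean $D$. By the law of large numbers,
$$P(\mathcal E)\le P\big(\Lambda>Q(D+\varepsilon)\big)+e^{Q(D+\varepsilon)}P_0(\mathcal E)=o(1).\qquad∎$$

## Appendix B: Polls and Comparisons

From now on, implicit constants may depend on $k$, $r$ and $G$. Inequalities between parameters are asserted for large $N$.

**Lemma B.1.** *Suppose sets $A_1,\dots,A_r$ are chosen before a session and polled in it.*

*(i) The $t$-th answer has rank $\lceil u_t|A_t|\rceil$ in $A_t$. The vector $u$ has the law described in Section 4.2 and is independent of the sets and the past.*

*(ii) Each $u_t$ has density at most $k$, and $\mu$ is positive on $[k]^r$.*

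*(iii) Let $q$ be the law of $(\lceil k\zeta_t\rceil)_{t\le r}$. Then $D_k\le k^r(\max q-\min q)$. Also, $D_k\to D$ as $k\to\infty$.*

*Proof.* (i) Realize each draw from $A_t$ as the token of rank $\lceil w|A_t|\rceil$, for a fresh uniform $w$. The sampler returns the $\lceil k\zeta_t\rceil$-th smallest draw. The claim follows because the map from $w$ to ranks is nondecreasing.

(ii) The densities of the $k$ uniform order statistics are positive on $(0,1)$ and sum to $k$. Given $\zeta$, the coordinates of $u$ are independent, each with one of these densities.

(iii) Both steps of the channel $\zeta\mapsto(\lceil k\zeta_t\rceil)_t\mapsto J$ send uniform laws to uniform laws. Hence
$$D_k\le\mathrm{KL}(q\,\|\,\mathrm{unif})\le D.$$
The middle term is at most $\ln(k^r\max q)\le k^r\max q-1\le k^r(\max q-\min q)$.

Let $\tilde u$ be uniform in the cube of side $1/k$ indexed by $J$. The divergence of its law from $U$ equals $D_k$. The $j$-th order statistic has mean $j/(k+1)$ and variance at most $1/k$, so $\tilde u-\zeta\to0$ in probability. Lower semicontinuity of divergence under weak convergence gives $\liminf_kD_k\ge D$. ∎

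The attack also needs a comparator for its lower-order work.

**Lemma B.2.** *Suppose $D_k\ge1/k$. With $O(N\ln\ln K)$ sessions, one can find a token $v_0$ that is an endpoint of $\pi$ with high probability. On that event, orient the order so that $v_0$ is first. Any two other tokens can then be compared using $O(1)$ sessions, with independent errors of a common probability at most $1/10$.*

*Proof.* We first show how to identify the middle of three tokens. Choose one of them, $x$, and call the others $x'$ and $x''$. For $j\in[k]^r$, run a session with
$$p_t(x')=\frac{j_t-1}k,\qquad p_t(x)=\frac1k,\qquad p_t(x'')=\frac{k-j_t}k.$$
Let $f_x(j)$ be the probability that all $r$ answers equal $x$. If $x$ is first or last of the three, then $f_x$ is constant. If $x$ is in the middle, then $f_x$ takes all the values of $q$. In that case $\max f_x-\min f_x\ge k^{-r-1}$, by Lemma B.1(iii).

Estimate every $f_x(j)$ to within $k^{-r-1}/5$, and name the token whose estimates have the largest range. By Hoeffding's inequality, this finds the middle with error probability at most $\varepsilon\le1/2$ in $O(\ln(1/\varepsilon))$ sessions.

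To find an endpoint, proceed in stages $i=0,1,\dots$ until two tokens remain. In stage $i$, form as many disjoint triples as possible. Test each with error $2^{-i}/\ln K$ and discard the named token. Each stage multiplies the number of survivors in excess of two by at most $2/3$, so the total cost is $O(N\ln\ln K)$. An endpoint is discarded with probability at most $4/\ln K$. Let $v_0$ be either survivor.

To compare $a$ and $b$, test $\{v_0,a,b\}$ with error $1/10$, presenting $a$ and $b$ in random order. Declare the named token to be the earlier one, and toss a coin if $v_0$ is named. The law of the test depends only on the relative order of its inputs. The error probability is therefore the same for all pairs. ∎

We use this orientation from now on. If it reverses $\pi$, replace every $u_t$ by $1-u_t$. Parts (i) and (ii) of Lemma B.1 still hold almost surely, and $D_k$ is unchanged.

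**Fact B.3** (Feige et al. [12])**.** *Suppose comparisons err independently with a common probability at most $1/10$. For $n\ge1$ and error probability $\varepsilon<1/2$, an item can be located among $n$ sorted items with $O(\ln(n/\varepsilon))$ comparisons. Likewise, $n$ items can be sorted with $O(n\ln(n/\varepsilon))$ comparisons.*

## Appendix C: The Attack

Put $L=\ln N$ and
$$K'=\min\{4K,\;Ne^{-L^{0.9}}\},\qquad h=\lceil\sqrt{\ln K}\rceil,\qquad B=\lceil K'^{1/h}\rceil,\qquad M=2N/B^h,$$
$$\gamma=1/\lceil\ln\ln K\rceil,\qquad\beta=(\ln K)^{-2},\qquad s=\lceil L^2\rceil,\qquad m=\lceil\gamma^{-3}\ln B\rceil,$$
$$T_t=(2m)^{t-1}\lceil e^{L^{0.7}}\rceil,\qquad n_t=T_t/\gamma^2\qquad(t\in[r]).$$
The attack sends tokens down a $B$-ary tree of depth $h$. Position $t$ handles batches of $n_t$ tokens, in at most $m$ rounds of about $T_t$ sessions each. Since $\ln K'\sim\ln K$, we have
$$h\ln B\sim\ln K,\qquad K'\le B^h\le2K',\qquad m\le L^{0.55},\qquad n_r\le e^{L^{0.8}}.\tag{1}$$

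**Algorithm 1: Recover a $K$-ranking.**

1. Find $v_0$ by Lemma B.2. Sample $sB^h-1$ other tokens without replacement and sort them with error $1/N$. Call every $s$-th one a *pivot*.
2. The pivots leave $B^h$ gaps. Regard these as the leaves of a complete $B$-ary tree. At each internal node, the $B-1$ pivots separating its children divide the entire order into $B$ intervals, called *buckets*.
3. Place all tokens except $v_0$ and the pivots at the root. Working downward, run Algorithm 3 at each internal node. Pass each token to the child corresponding to its assigned bucket.
4. Output the leaves in order. Break a leaf with more than $2M$ tokens into singletons arbitrarily. If $2M\le N/K$, keep each other leaf as one part. Otherwise, sort each other leaf with error $1/L$ and list its tokens as singletons. Append $v_0$ and the pivots as singletons.

The attack is aborted if it exceeds $N^2$ sessions, so it runs in polynomial time.

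To *locate* a token means to find its bucket by Fact B.3. Unless stated otherwise, the error probability is $\beta$, so the cost is $O(\ln B)$ sessions. A token leaves its group as soon as it is assigned to a bucket.

The next routine removes any bucket that occupies a large share of a group.

**Algorithm 2: Clean a group $A$.** Repeat the following iteration.

1. If $|A|\le s$, locate and assign all its tokens, and stop.
2. Draw $s$ tokens from $A$ with replacement, and locate each with error $N^{-10}$ without assigning it. If every bucket receives fewer than $2\gamma s$ draws, stop.
3. Otherwise, *sweep* a bucket that received at least $2\gamma s$ draws. That is, compare each token of $A$ with the at most two pivots bounding that bucket, with error $\beta$ per comparison. Assign to the bucket the tokens that appear to lie in it.

The central routine has $r$ *workers*, with worker $t$ controlling position $t$ of a session. Each worker holds one batch of tokens. The unassigned tokens of the batch are *active* and are partitioned into nonempty groups.

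**Algorithm 3: Assign a pool of tokens to buckets.** Each worker opens a batch. Steps 1–3 are then repeated until the routine halts.

1. Run a *polling session*. Each worker chooses one of its groups with probability proportional to size, and polls it.
2. For $t=1,\dots,r$ in turn, perform Step 3 for worker $t$ if both conditions below hold:
   - its current round has lasted at least $T_t$ polling sessions;
   - either $t=1$, or worker $t-1$ has closed a batch since the last polling session.
3. *End the round.* For each active token, find the first session of the round in which it was worker $t$'s answer. Label the token by that session's estimates $(\hat J_1,\dots,\hat J_{t-1})$, or by $\bot$ if there is no such session. For $t=1$, the tuple is empty and distinct from $\bot$. Split each group by label and clean the new groups. If at most $\gamma n_t$ tokens remain active, or the batch has had $m$ rounds, close it and open another. Start a new round.

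The three operations used above are defined as follows.

- **Open.** If the pool has fewer than $n_t$ tokens, halt. Otherwise, move $n_t$ of them into a new batch, as one group, and clean it. If at most $\gamma n_t$ remain active, close the batch and open another.
- **Close.** Locate and assign the batch's active tokens. Then revisit each poll made for this batch. Suppose it polled the set $A$ and returned $v$. Let $\hat u_t$ be the fraction of $A$ whose assigned bucket is no later than the one assigned to $v$. Record $\hat J_t=\lceil k\hat u_t\rceil$ for that session.
- **Halt.** Locate and assign all remaining tokens in the pool and in the batches, and end the routine.

## Appendix D: Analysis of the Attack

We condition on the success of Step 1 of Algorithm 1. By this we mean that $v_0$ is an endpoint, the sample is correctly sorted, and every gap has at most $M$ tokens.

This event has high probability. Any given run of $\lceil M\rceil$ consecutive tokens other than $v_0$ contains at least $1.9s$ sampled tokens in expectation. By the Chernoff bound for sampling without replacement, it contains fewer than $s$ with probability $e^{-\Omega(s)}$. Each gap contains only $s-1$ sampled tokens, so a union bound over the runs gives the claim.

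Each token enters at most one batch per level of the tree. Therefore
$$\text{the sizes of all batches sum to at most }Nh.\tag{2}$$

**Lemma D.1.** *All estimates needed in Step 3 of Algorithm 3 are available. Every round of worker $t$ lasts at most $2T_t$ polling sessions.*

*Proof.* When worker $t>1$ ends a round, worker $t-1$ has just closed a batch, and so has just ended a round. By induction, every earlier worker has just closed a batch. Their estimates for all previous polling sessions at this node have therefore been recorded.

Worker 1 ends each round after $T_1$ sessions. If the rounds of worker $t-1$ last at most $2T_{t-1}$ sessions, its batches last at most $2mT_{t-1}=T_t$ sessions. Worker $t$ thus waits at most $T_t$ sessions beyond its minimum. ∎

Let $X$ be the total number of wrong assignments, over all nodes.

**Lemma D.2.** *With high probability, the following statements hold.*

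*(i) Whenever a group is polled, no bucket contains more than a $3\gamma$ fraction of it.*

*(ii) Cleaning uses $o(N\ln K)$ sessions in total.*

*(iii) $mX/\gamma=o(N)$.*

*Proof.* Call an iteration of Algorithm 2 *faulty* if either of two events occurs:

- the reported sample frequency of some bucket differs from its true share by more than $\gamma$;
- the sweep removes fewer than $\gamma|A|/2$ tokens.

For the analysis, stop the run after the first faulty iteration.

The first event has conditional probability at most $sN^{-10}+2Be^{-2\gamma^2s}$. If it does not occur, a swept bucket contains at least $\gamma|A|\ge\gamma s$ tokens of $A$. Each is removed independently with probability at least $1-2\beta\ge3/4$. The second event then has probability at most $e^{-\gamma s/8}$. Since $\gamma^2s/L\to\infty$, each iteration is faulty with conditional probability at most $N^{-9}$.

Up to the first fault, each call of Algorithm 2 has $O(L/\gamma)$ iterations. A split produces at most $k^{r-1}+1\le k^r$ parts, so a batch makes at most $(m+1)k^{rm}$ calls. By (1), a batch has at most $e^{L^{0.6}}\le n_1$ iterations. By (2), there are at most $Nh$ iterations overall. With high probability none is faulty, which gives (i).

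Apart from its sweep, an iteration costs $O(sL)$ sessions. This amounts to at most $n_1$ sessions per batch, and at most $Nh$ in total. A sweep that is not faulty removes at least a $\gamma/2$ fraction of the tokens it tests. Hence sweeps test at most $2Nh/\gamma+N$ tokens, at cost $O(\ln(1/\beta))$ each. Their total cost is $O(N\sqrt{\ln K}\,(\ln\ln K)^2)$, which gives (ii).

Each test in a sweep causes a wrong assignment with conditional probability at most $\beta$. So does each of the at most $Nh$ assignments made by locating a token. Thus $\mathbb EX=O(\beta Nh/\gamma)$ in the stopped run, and
$$\mathbb E[mX/\gamma]=O\big(N\gamma^{-5}/\ln K\big)=o(N).$$
Markov's inequality gives (iii). ∎

We measure progress by the entropy of the true buckets within each group. Fix a group $A$. Divide $(0,1]$ into consecutive half-open intervals, one per bucket, whose lengths are the shares of the buckets in $A$. Let $I_A(v)$ be the interval of the bucket containing $v$. If a poll of $A$ at position $t$ returns $v$, then $u_t\in I_A(v)$. Define
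$$\Phi(A)=\sum_{v\in A}\ln\frac1{|I_A(v)|}.$$

**Lemma D.3.** *We have $0\le\Phi(A)\le|A|\ln B$, and deleting tokens cannot increase $\Phi$. Suppose $A$ is split into sets $A_\ell$ by arbitrary labels $\ell(v)$. For any positive probability densities $w_\ell$ on $(0,1]$,*
$$\Phi(A)-\sum_\ell\Phi(A_\ell)\ \ge\ \sum_{v\in A}\ln\Big(\frac1{|I_A(v)|}\int_{I_A(v)}w_{\ell(v)}\Big).\tag{3}$$

*Proof.* By Gibbs' inequality,
$$\Phi(A)=\min_\nu\sum_{v\in A}\ln\frac1{\nu(\text{bucket of }v)},$$
where $\nu$ ranges over distributions on the buckets. The summands are nonnegative and the uniform $\nu$ is allowed, which gives the first assertions. To prove (3), bound $\Phi(A_\ell)$ using the distribution that gives each bucket the $w_\ell$-mass of its interval for $A$. Then sum over $\ell$. ∎

**Lemma D.4.** *With high probability, the total number $Q$ of polling sessions is at most $(1+o(1))N\ln K/D_k$.*

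*Proof.* **Crediting the polls.** Apply (3) to every split, with $w_\bot=1$. For worker $t$ and a label $z\in[k]^{t-1}$, use
$$w_z(u)=k\,\Pr\big[J_t=\lceil ku\rceil\ \big|\ (J_1,\dots,J_{t-1})=z\big].$$
These densities appear only in the analysis. By Lemma B.1(ii), there is a constant $W$ with $|\ln w_z|\le W$ for all $t$ and $z$.

Tokens labeled $\bot$ contribute zero to (3). Credit the term of every other token to the first poll that returned it in the round. Give all remaining polls credit zero. Every credit lies in $[-W,W]$.

A batch of size $n_t$ starts with potential at most $n_t\ln B$. Removing tokens does not increase its potential, and the potential stays nonnegative. By (2),
$$\text{total credit}\le Nh\ln B.\tag{4}$$

**Good sessions.** Consider a poll by worker $t$, of a set $A$, with answer $v$. Call it *bad* if one of the following holds.

- (a) Worker $t$ already received $v$ earlier in the same round.
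- (b) The value $u_t$ is within $4\gamma$ of a multiple of $1/k$.
- (c) Condition (a) fails, and at this node either $v$ or more than $\gamma|A|$ tokens of $A$ are assigned wrongly.
- (d) The session is among the last $2T_r$ polling sessions at this node.

A session is *good* if none of its polls is bad, and *bad* otherwise.

Assume the conclusions of Lemma D.2, and consider a good session. By Lemma D.1 and the failure of (d), each of its polls belongs to a completed round. Since (a) and (c) fail, each recorded estimate $\hat u_t$ is within $\gamma$ of the right endpoint of $I_A(v)$. This interval contains $u_t$ and has length at most $3\gamma$. Hence $|\hat u_t-u_t|\le4\gamma$.

Since (b) fails, each recorded $\hat J_t$ equals $J_t$, and $I_A(v)\subseteq((J_t-1)/k,\,J_t/k]$. The answer to worker $t$ is therefore labeled $(J_1,\dots,J_{t-1})$. The credits of the session sum to
$$\sum_{t=1}^r\ln w_{(J_1,\dots,J_{t-1})}(u_t)=\ln\big(k^r\mu(J)\big).$$

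Let $Z_i$ be the value of $\ln(k^r\mu(J))$ in the $i$-th polling session, whether good or bad. Then $|Z_i|\le rW$. A bad session has total credit at least $-rW\ge Z_i-2rW$. By (4),
$$\sum_{i\le Q}Z_i\le Nh\ln B+2rW\cdot\#\{\text{bad sessions}\}.\tag{5}$$

**Bad sessions.** The tree has at most $B^h$ internal nodes. By (1), type (d) affects at most $2T_rB^h=o(N)$ sessions.

For type (c), consider a batch with $x$ wrong assignments. In any one round, the groups with more than a $\gamma$ fraction of wrongly assigned tokens have total size at most $x/\gamma$. The polls of type (c) in that round have distinct answers, so there are at most $x+x/\gamma$ of them. A batch has at most $m$ rounds. Type (c) therefore affects at most $2mX/\gamma=o(N)$ sessions. This count is deterministic, so dependence between the polls and later errors does not matter.

For types (a) and (b), condition only on the history before a polling session. Worker $t$ has more than $\gamma n_t$ active tokens and chooses its group with probability proportional to size. By Lemma B.1(ii), it receives any given token with probability at most $k/(\gamma n_t)$. Type (a) thus has probability at most
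$$\frac{2T_tk}{\gamma n_t}=2k\gamma.$$
By the same density bound, type (b) has probability at most $8k^2\gamma$.

Let $Y_i$ indicate that the $i$-th polling session has a poll of type (a) or (b). Its conditional mean is $O(\gamma)=o(1)$.

**Concentration.** Beyond the end of the run, set $Y_i=0$ and extend $(Z_i)$ by independent copies. By Lemma B.1(i), the $Z_i$ are independent and bounded, with mean $D_k$.

Fix a small $\varepsilon>0$. The Azuma–Hoeffding inequality and a union bound show that, with high probability,
$$\sum_{i\le n}Z_i\ge(D_k-\varepsilon)n\quad\text{and}\quad\sum_{i\le n}Y_i\le\varepsilon n\qquad\text{for all }n\ge N.$$
Combining this with (5), either $Q<N$ or
$$\big(D_k-(1+2rW)\varepsilon\big)\,Q\le Nh\ln B+o(N).$$
Since $h\ln B\sim\ln K\to\infty$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

We can now prove the two upper bounds.

*Proof of Theorem 4.3.* Lemma B.1 gives $D_k\to D$, and Lemma D.4 bounds the polling sessions. With high probability, each remaining task costs $o(N\ln K)$ sessions:

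- **Finding $v_0$** costs $O(N\ln\ln K)$.
- **Sorting the sample** costs $O(sB^hL)=o(N)$.
- **Cleaning** is covered by Lemma D.2(ii).
- **Closing a batch with at most $\gamma n_t$ active tokens** costs $O(\gamma n_t\ln B)$. By (2), the total is $O(\gamma N\ln K)$.
- **Closing a batch after $m$ rounds** costs $O(n_t\ln B)=O(\gamma mT_t)$. Such a batch occupied its worker for at least $mT_t$ polling sessions, so the total is $O(\gamma rQ)$.
- **Halting** locates at most $(r+1)n_r$ tokens per node. The total is $O(B^hn_r\ln B)=o(N)$.
- **Sorting the leaves** happens only if $2M>N/K$, that is, $B^h<4K$. Then $K'=Ne^{-L^{0.9}}$, so $M\le2e^{L^{0.9}}$ and $\ln K\sim L$. The cost is $O(NL^{0.9})$.

The output is a $K$-ranking by construction. To bound its accuracy, remove $v_0$, the pivots, and all tokens that were ever assigned wrongly. These number at most $B^h+X=o(N)$.

Next remove the leaves that received more than $2M$ tokens. Each true gap has at most $M$ tokens, so more than half the tokens in such a leaf were assigned wrongly at some node. These leaves hold at most $2X$ tokens.

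Finally remove the leaves whose sorting failed. They hold at most $N/L$ tokens in expectation, and hence $o(N)$ with high probability. The ranking is correct on the remaining $N-o(N)$ tokens. ∎

*Proof of Theorem 4.2(b).* Choose $\rho'\in(\rho,1)$ with $\rho'/D<c$. By Lemma B.1(iii), every sufficiently large $k$ satisfies $D_k\ge1/k$ and $\rho'/D_k<c$. Fix such a $k$.

Apply Theorem 4.3 to any set of $N'=\lceil\rho'N\rceil$ tokens, with resolution $\min\{K,N'\}$. Abort if the budget of $cN\ln K$ sessions would be exceeded. Append the other tokens as singletons. All parts have size at most $N/K$. With high probability the budget suffices and the accuracy is at least $\rho'-o(1)\ge\rho$. ∎
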